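# The most powerful multiple testing under dependence, with and without randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization improves the Benjamini–Yekutieli and e-Benjamini–Hochberg procedures, but so do deterministic methods. We ask when it improves on the *best* deterministic procedure. Among all procedures that control the false discovery rate under arbitrary dependence, we find the largest limiting power in the two-groups model, both with and without randomization. The deterministic optimum has a closed form and lies strictly between the powers of the Benjamini–Hochberg procedure and its oracle version. The randomized optimum is a linear program over the law of one threshold. We give a necessary and sufficient condition for the two to differ. For Gaussian signals they differ at low and moderate power, even if the false discovery proportion must stay below the nominal level, and they coincide when the signals are strong. No choice of e-values computed from the individual p-values makes closed e-BH, or its best known randomization, optimal.

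## 1 Introduction

Suppose that $K$ hypotheses are tested with p-values $P=(P_1,\dots,P_K)$. A procedure is a measurable map from $(P,U)$ to a discovery set $\mathcal D\subseteq[K]$, where $U$ is uniform on $[0,1]$ and independent of $P$. It is *deterministic* if it ignores $U$. For $N\subseteq[K]$, the false discovery proportion is
$$\mathrm{FDP}_N(\mathcal D):=\frac{|\mathcal D\cap N|}{|\mathcal D|\vee1}.$$
We call a procedure *valid* if it controls the false discovery rate (FDR) at level $\alpha$ under arbitrary dependence. That is, $\mathbb E[\mathrm{FDP}_N(\mathcal D)]\le\alpha$ for every $N$ and every law of $P$ under which $P_i$ is superuniform for all $i\in N$.

The BY procedure (Benjamini and Yekutieli, 2001) is valid, and so is e-BH (Wang and Ramdas, 2022) applied to calibrated p-values. Xu and Ramdas (2023) enlarged both discovery sets by stochastic rounding, obtaining U-BY and Ue-BH. Both were later enlarged deterministically as well (Xu et al., 2025). A gain over BY or e-BH may therefore reflect slack in the baseline. To measure what $U$ itself contributes, one has to optimize over all valid procedures twice, once with $U$ and once without.

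We do this in the two-groups model. Independently for each $i$, hypothesis $i$ is null with probability $\pi_0\in(0,1)$, in which case $P_i$ is uniform. With probability $\pi_1=1-\pi_0$ it is non-null, and $P_i$ has density $f$ and distribution function $F$. Throughout we assume:
$$0<\alpha<\pi_0,\qquad f\text{ is continuous and strictly decreasing on }(0,1],\qquad f(0+)=\infty .$$
One-sided Gaussian tests and $\mathrm{Beta}(a,1)$ alternatives with $a<1$ are examples. Write $g=\pi_0+\pi_1f$ and $G(t)=\int_0^tg$. *Power* is the expected number of true discoveries divided by $\pi_1K$.

As $K\to\infty$, the threshold of the BH procedure (Benjamini and Hochberg, 1995) at level $a$ converges to the solution of $t/G(t)=a$ (Genovese and Wasserman, 2002). *Oracle BH* uses $a=\alpha/\pi_0$, and we write $t_{\rm or}$ for its threshold. Neither procedure is valid under arbitrary dependence.

**A note on the role of the model.** We use the model only to measure power and to tune procedures. Every procedure we construct is valid for every $K$, whether or not the model is correct. Our upper bounds allow the procedure to know $\pi_0$ and $f$, and they assume neither monotonicity nor symmetry.

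### 1.1 Summary of contributions

The answers depend on the model through the truncated mass
$$m(c):=\int_0^1\big(g(p)\wedge c\big)\,dp,\qquad c>0 .$$

1. *The deterministic optimum.* The most powerful valid deterministic procedure rejects, in the limit, the smallest p-values in the proportion
$$\min_{c:\ \alpha c<m(c)}\ \frac{1-m(c)}{1-\alpha c/m(c)} \tag{1}$$
(Theorem 1). Replacing $\alpha/m(c)$ by $\alpha$ gives BH, and replacing it by $\alpha/\pi_0$ gives oracle BH. The optimum lies strictly between the two (Proposition 1).

2. *The randomized optimum.* With $U$, it is optimal to draw a threshold at random. Its law is subject to one linear constraint for each $c$ (Theorem 1).

3. *When randomization helps.* The two optima agree if and only if one explicit inequality holds on $[0,1]$ (Theorem 2). Both cases occur in the Gaussian model (Corollary 2).

4. *Averaging e-values is never optimal.* Ue-BH, closed e-BH and the recertified procedures of Bai and Ramdas (2026) stay strictly below the corresponding optimum, however each p-value is converted to an e-value (Theorem 3).

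Section 2 states the two optima. Sections 3 and 4 prove the upper and lower bounds, Section 5 compares the optima, and Section 6 treats procedures based on averages. Three proofs are deferred to Appendix A.

### 1.2 Related work

Xu and Ramdas (2023) point out that it is unclear whether the most powerful randomized procedure beats the most powerful deterministic one. Their theorems compare specific procedures. Bai and Ramdas (2026) extend the e-closure principle of Xu et al. (2025) to randomized actions, and maximize the expected number of discoveries for *given* e-values and the certificates of e-BH or closed e-BH. Our validity argument in Section 4, including the use of expected shares, is an instance of theirs. What we add there is the optimal choice of certificates. Sun and Wang (2026) study admissibility and complete classes of procedures whose inputs are e-values.

Under arbitrary dependence, reshaping with a point mass (Blanchard and Roquain, 2008) can be tuned to approach the limiting power of BH. Blanchard and Roquain (2009) construct procedures that adapt to $\pi_0$. Formula (1) gives the exact limit of such adaptation for deterministic procedures.

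When the FDR has to be controlled only *within* the two-groups model, optimal procedures were found by Sun and Cai (2007) for the marginal FDR, and by Heller and Rosset (2021) and Nie and Wu (2023) for the FDR. Nie and Wu obtain the optimal tradeoff by a lottery between thresholds, and observe that a deterministic rule can imitate the lottery. This agrees with the classical elimination of randomization for atomless data (Dvoretzky, Wald and Wolfowitz, 1951). Under arbitrary dependence, both the optimum and the role of randomization change.

Truncating a density, as in $m(c)$, recalls the least favorable pairs of Huber (1965). Completing a measure to one with uniform marginals, as in Lemma 2, is a standard step in worst-case constructions such as that of Guo and Rao (2008).

## 2 Decoy nulls and the two optima

Let $\tau(c)$ be the length of $\{p:g(p)>c\}$. It equals $1$ for $c\le g(1)$ and $g^{-1}(c)$ otherwise. The derivative $m'=\tau$ is continuous and positive, $m$ maps $(0,\infty)$ onto $(0,1)$, and
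$$1-m(c)=\int_0^1(g-c)_+=G(\tau(c))-c\,\tau(c). \tag{2}$$

A valid procedure has to protect sets other than the true null set. Given $P$, and independently of $U$, form the *decoy set* $N_c$ by including each $i$ independently with probability $w_c(P_i)$, where $w_c:=(g\wedge c)/g$. Then $|N_c|/K\to m(c)$ in probability. Given $N_c$, the p-values are independent, and those in $N_c$ have density $(g\wedge c)/m(c)\le c/m(c)$. So they are within a factor $c/m(c)$ of being null. For $c=\pi_0$, the pair $(P,N_c)$ has the same law as $P$ together with the true null set.

For $t\in(0,1]$ define
$$\rho(t,c):=\frac1{G(t)}\int_0^t(g\wedge c),\qquad A(t,c):=\frac{m(c)}{c}\,\rho(t,c),$$
and set both to zero at $t=0$. Here $\rho(t,c)$ is the limiting proportion of decoys among the p-values below $t$. We will see that $A(t,c)$ is the level needed to protect $N_c$ at that threshold.

**Lemma 1.**

(i) $A$ extends continuously to $[0,1]\times[0,\infty]$, with value $0$ at $c\in\{0,\infty\}$, and $A(t,c)\le m(c)\,t/G(t)\le1$. For $0<c<\infty$, $A(\cdot,c)$ is strictly increasing. The function $\bar A(t):=\max_cA(t,c)$ is continuous and strictly increasing.

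(ii) For $t>0$ we have $\rho(t,c)\ge1-(1-m(c))/G(t)$, with equality if $t\ge\tau(c)$.

(iii) Let $T$ be a random variable in $[0,1]$ with $\mathbb P(T>0)>0$. If $c$ maximizes $\mathbb E[A(T,\cdot)]$, then $\mathbb P(T>\tau(c))>0$.

The proof is in Appendix A.1. Since $\bar A(0)=0$ and $\bar A(1)\ge A(1,\pi_0)=\pi_0>\alpha$, there is a unique $t^*\in(0,1)$ with $\bar A(t^*)=\alpha$. Let $c^*$ be the smallest maximizer of $A(t^*,\cdot)$. Part (iii) gives $\tau(c^*)<t^*$. By part (ii), for every $c$,
$$1-\frac{1-m(c)}{G(t^*)}\le\rho(t^*,c)\le\frac{\alpha c}{m(c)},$$
with equality throughout at $c^*$. Hence $\alpha c^*<m(c^*)$, and **$G(t^*)$ equals (1)**, the minimum being attained at $c^*$.

Call a random threshold $T\in[0,1]$ *feasible* if
$$\mathbb E[A(T,c)]\le\alpha\quad\text{for all }c>0. \tag{3}$$
A constant $t$ is feasible exactly when $t\le t^*$.

**Theorem 1.** As $K\to\infty$, the supremum of the power over valid deterministic procedures converges to
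$$\beta_{\det}:=F(t^*),$$
and the supremum over all valid procedures converges to
$$\beta_{\rm rand}:=\sup\{\mathbb E[F(T)]:T\text{ is feasible}\}.$$

Before proving the theorem, we locate the deterministic optimum on the scale of BH levels.

**Proposition 1.** The optimum $\beta_{\det}$ is the limiting power of BH at level $t^*/G(t^*)$, and
$$\alpha<\frac{t^*}{G(t^*)}<\frac{\alpha}{1-\pi_1\beta_{\det}}<\frac\alpha{\pi_0}.$$
In particular, $t^*<t_{\rm or}$.

*Proof.* The first inequality follows from $\alpha=A(t^*,c^*)\le m(c^*)\,t^*/G(t^*)$ and $m(c^*)<1$. For the second, take $c=g(t^*)$. Then $\alpha\ge A(t^*,c)=m(c)\,t^*/G(t^*)$, and (2) gives
$$m(c)=1-\pi_1\big(F(t^*)-t^*f(t^*)\big)>1-\pi_1\beta_{\det}.$$
The third inequality holds because $\beta_{\det}<1$. Finally, $t/G(t)$ is strictly increasing. ∎

So a tuned deterministic procedure pays no logarithmic penalty for dependence, and even beats BH. However, it gets credit at most for the signals it discovers, whereas oracle BH gets credit for all of them.

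**Remark 1.** We have $G(t)\le ct+1-m(c)$, with equality at $c=g(t)$. The limiting proportion $r$ rejected by BH at level $a$ solves $r=G(ar)$, so $r=\min_{c<1/a}(1-m(c))/(1-ac)$. This is the comparison made after (1).

## 3 Upper bounds for all valid procedures

This section uses validity only for exactly uniform null p-values.

### 3.1 Nearly null p-values must be protected

**Lemma 2.** Let $\mathcal D$ be valid, let $N\ne\emptyset$, and let $P$ have any law. Suppose that $W=W(P)\ge0$ and $b>0$ satisfy $\mathbb E[W\mathbf 1\{P_i\in B\}]\le b\,\mathrm{Leb}(B)$ for all $i\in N$ and all Borel $B$. Then $\mathbb E[W\cdot\mathrm{FDP}_N(\mathcal D)]\le b\alpha$.

*Proof.* The measure $Q:=\mathbb E[W\mathbf 1\{P\in\cdot\}]/b$ has total mass $w\le1$, and its marginals satisfy $Q_i\le\mathrm{Leb}$ for $i\in N$. If $w<1$, add to $Q$ the measure $(1-w)\bigotimes_{i\in N}\frac{\mathrm{Leb}-Q_i}{1-w}$, with the other coordinates set to $1$. We obtain a probability law that dominates $Q$ and has uniform marginals on $N$. Validity under this law gives the claim. ∎

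**Lemma 3.** Let $\mathcal D$ be valid. Suppose that $P_1,\dots,P_K$ are independent, and that those indexed by $N$ have densities at most $L$. Then $\mathbb E[\mathrm{FDP}_N(\mathcal D)]\le L\alpha$. If $\mathcal D$ is deterministic, then for every $\gamma>L\alpha$ and every integer $d\ge0$,
$$\mathbb P\big(|\mathcal D\cap N|\ge\gamma|\mathcal D|+d\big)\le(L\alpha/\gamma)^d .$$

*Proof.* The first claim is Lemma 2 with $W=1$. For the second, call the event $E_d(N)$. We use induction on $d$, for all $N$ and all such laws at once. The case $d=0$ is trivial, as is the case $d\ge1$, $N=\emptyset$.

Otherwise, $E_d(N)\subseteq E_{d-1}(N\setminus\{i\})$ for each $i\in N$. The conditional law of $P$ given $P_i$ satisfies the hypothesis with $N\setminus\{i\}$ in place of $N$. Thus $\mathbb P(E_d(N)\mid P_i)\le(L\alpha/\gamma)^{d-1}$.

Because $\mathcal D$ is deterministic, $W=\mathbf 1_{E_d(N)}$ is a function of $P$. Lemma 2 therefore applies with $b=L(L\alpha/\gamma)^{d-1}$. On $E_d(N)$ we have $\mathrm{FDP}_N(\mathcal D)\ge\gamma$, so $\gamma\,\mathbb P(E_d(N))\le b\alpha$. ∎

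### 3.2 Reduction to a random threshold

Let $\mathcal D_K$ be valid procedures, run in the two-groups model, and put $T_K:=G^{-1}(|\mathcal D_K|/K)$.

**Lemma 4.** Suppose that $T_K$ converges in law to $T$ along a subsequence. Along that subsequence:

(i) the limit superior of the power is at most $\mathbb E[F(T)]$;

(ii) $\mathbb E[\rho(T,c)]\le\liminf\mathbb E[\mathrm{FDP}_{N_c}(\mathcal D_K)]$ for every $c$, and $T$ is feasible;

(iii) if the procedures are deterministic, then $T\le t^*$ almost surely.

*Proof.* Given $(P,U)$, the count $|\mathcal D_K\cap N_c|$ has mean $\sum_{i\in\mathcal D_K}w_c(P_i)$ and variance at most $K$. Since $w_c$ is nondecreasing, this mean is at least the sum of $w_c$ over the $|\mathcal D_K|$ smallest p-values.

By the Glivenko–Cantelli theorem, $K^{-1}\sum_iw_c(P_i)\mathbf 1\{P_i\le t\}\to\int_0^t(g\wedge c)$ uniformly in $t$, and the order statistics satisfy $\max_r|G(P_{(r)})-r/K|\to0$. The map $x\mapsto\int_0^{G^{-1}(x)}(g\wedge c)$ is 1-Lipschitz. Therefore
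$$\frac{|\mathcal D_K\cap N_c|}{K}\ge\int_0^{T_K}(g\wedge c)-o_P(1). \tag{4}$$

For (i), take $c=\pi_0$. The number of true discoveries divided by $K$ is at most
$$G(T_K)-\pi_0T_K+o_P(1)=\pi_1F(T_K)+o_P(1).$$
All terms are bounded, so we may take expectations.

For (ii), (4) gives $\mathrm{FDP}_{N_c}(\mathcal D_K)\ge\rho(T_K,c)\mathbf 1\{T_K>\eta\}-o_P(1)$ for each $\eta>0$. The function of $T_K$ on the right is bounded and lower semicontinuous. Letting $K\to\infty$ and then $\eta\to0$ proves the inequality. Lemma 3, applied conditionally on $N_c$, gives $\mathbb E[\mathrm{FDP}_{N_c}(\mathcal D_K)]\le\alpha c/m(c)$. This yields (3).

For (iii), take $c=c^*$, any $\gamma\in(\alpha c^*/m(c^*),1)$, and $d=\lceil\sqrt K\rceil$. By Lemma 3, with probability tending to one,
$$|\mathcal D_K|-(K-|N_{c^*}|)\le|\mathcal D_K\cap N_{c^*}|<\gamma|\mathcal D_K|+d .$$
Hence $G(T)\le(1-m(c^*))/(1-\gamma)$ almost surely. As $\gamma$ decreases to $\alpha c^*/m(c^*)$, the bound tends to $G(t^*)$. ∎

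To get the upper bounds in Theorem 1, choose for each $K$ a procedure within $1/K$ of the relevant supremum. Pass to a subsequence along which the power tends to its limit superior and $T_K$ converges in law. Then apply Lemma 4.

## 4 Procedures that attain the bounds

Write $R(t):=\{i:P_i\le t\}$ for $t>0$, and $R(0):=\emptyset$. Before seeing the data, fix the law of a threshold $T$. Also fix nonincreasing functions $k_1,\dots,k_K:[0,1]\to[0,\infty)$ with $j\int_0^1k_j\le\alpha$.

**The checked threshold procedure.**

1. Compute the shares $\hat q_i:=\mathbb E\big[\mathbf 1\{i\in R(T)\}/(|R(T)|\vee1)\,\big|\,P\big]$, where $T$ is independent of $P$.
2. Check whether
$$\sum_{i\in N}\hat q_i\le\sum_{i\in N}k_{|N|}(P_i)\quad\text{for every nonempty }N\subseteq[K]. \tag{5}$$
3. If (5) holds, use $U$ to draw $T$ and reject $R(T)$. Otherwise reject nothing.

The procedure is deterministic when $T$ is constant. For each size $j$, only the $j$ largest values of $\hat q_i-k_j(P_i)$ need to be summed, so step 2 takes $O(K^2\log K)$ operations.

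**Proposition 2.** The checked threshold procedure is valid. Suppose further that $T\in\{0\}\cup[t_0,1]$ for some $t_0>0$, and that $\max_c\mathbb E[A(T,c)]<\alpha$. Then the functions $k_j$ can be chosen so that (5) holds with probability tending to one in the two-groups model. The power then tends to $\mathbb E[F(T)]$.

*Proof.* Whether or not the check succeeds, $\mathbb E[\mathrm{FDP}_N(\mathcal D)\mid P]\le\sum_{i\in N}k_{|N|}(P_i)$. If the p-values in $N$ are superuniform, the right side has mean at most $|N|\int k_{|N|}\le\alpha$. This proves validity.

For the second claim, choose $\alpha'$ with $\max_c\mathbb E[A(T,c)]<\alpha'<\alpha$. Define
$$q(p):=\mathbb E\Big[\frac{\mathbf 1\{p\le T\}}{G(T)};\,T>0\Big],\qquad H(s):=\int_s^1qg .$$
The function $q$ is bounded and nonincreasing, and $H\le1$. By Fubini's theorem,
$$\mathbb E[A(T,c)]=\frac{m(c)}c\int_0^1q\,(g\wedge c). \tag{6}$$

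Say that a pair $(s,\theta)\in(0,1]\times[0,\infty)$ *covers* a null proportion $n\in[0,1]$ if both of the following hold:

(a) $n\big(\int_0^sq+\theta s\big)<\alpha'$;

(b) either $s=1$, or $\theta\,(G(s)-1+n)>H(s)$.

Every $n$ is covered by some pair, as three cases show.

- If $n\le g(1)$, use $(1,0)$. By (6), $n\int_0^1q\le\mathbb E[A(T,g(1))]<\alpha'$.
- If $g(1)<n<1$, write $n=m(c)$ and take $s=\tau(c)$. By (2), $G(s)-1+n=cs$. At $\theta=H(s)/(cs)$, the left side of (a) equals (6), which is less than $\alpha'$. A slightly larger $\theta$ satisfies both conditions.
- If $n=1$, take $\theta=2/G(s)$, so that (b) holds. Since $s/G(s)\to0$ as $s\to0$, (a) holds for small $s$.

The set of $n$ covered by a given pair is relatively open. So $[0,1]$ is a finite union of compact intervals, each covered by a single pair. On each interval whose pair has $s<1$, the inequality in (b) holds with a positive margin. For $j\in[K]$, take the pair of an interval containing $j/K$ and set
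$$k_j(p):=\frac{\alpha}{\alpha'K}\,\big(q(p)+\theta\big)\mathbf 1\{p\le s\}.$$
This function is nonincreasing, and $j\int k_j\le\alpha$ by (a).

Let $\hat G$ be the empirical distribution function of the p-values. With probability tending to one, $\hat G\ge(\alpha'/\alpha)G$ on $[t_0,1]$, and then $\hat q_i\le\alpha q(P_i)/(\alpha'K)$ for all $i$. On this event, (5) holds for a set $N$ of size $nK$ as soon as
$$\frac1K\sum_{i\in N}q(P_i)\mathbf 1\{P_i>s\}\le\frac\theta K\,\big|\{i\in N:P_i\le s\}\big| .$$
This is trivial if $s=1$. Otherwise, the left side is at most the same sum over all $i\in[K]$, which converges to $H(s)$. The right side is at least $\theta(\hat G(s)-1+n)$. Only finitely many pairs are used, so the margin in (b) gives the inequality for all $N$ at once, with probability tending to one. The limit of the power follows from the law of large numbers. ∎

*Proof of Theorem 1.* The upper bounds were proved in Section 3. For the deterministic lower bound, apply Proposition 2 to a constant $t<t^*$ and let $t\uparrow t^*$. For the randomized one, start from a feasible $T$. Reset it to $0$ when $T<t_0$, and also on an independent event of probability $\eta$. The resulting threshold satisfies the conditions of Proposition 2. Now let $t_0,\eta\to0$. ∎

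**Remark 2.** The power calculation uses only the convergence of the empirical distributions of the null and non-null p-values, and of their proportions. The same limiting power is therefore attained under any dependence for which these converge.

## 5 When randomization increases the optimal power

Define
$$\kappa(t):=\frac{G(t)^2f(t)}{g(t)},\qquad \Delta_c(s):=\frac{\rho(s,c)-\rho(t^*,c)}{1-m(c)} .$$
Up to a positive factor, $\Delta_c(s)$ is the change in the constraint indexed by $c$ when the threshold moves from $t^*$ to $s$. By Lemma 1(ii),
$$\Delta_c(s)=\frac1{G(t^*)}-\frac1{G(s)}\qquad\text{whenever }\tau(c)\le s\wedge t^*. \tag{7}$$
Also $dF=\kappa\,d(-1/G)$. Thus $\kappa(t^*)$ is the marginal power bought by a unit of $\Delta$.

**Theorem 2.** We have $\beta_{\rm rand}=\beta_{\det}$ if and only if
$$F(s)-F(t^*)\le\kappa(t^*)\,\Delta_{c^*}(s)\quad\text{for all }s\in[0,1]. \tag{8}$$
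If (8) fails at $s$, then some feasible $T$ has $\mathbb E[F(T)]>\beta_{\det}$ and takes only two values. One value is $s$, and the other can be taken arbitrarily close to $t^*$.

*Proof.* Since $A(t^*,c^*)=\alpha$, every feasible $T$ satisfies $\mathbb E[\Delta_{c^*}(T)]\le0$. So (8) implies $\mathbb E[F(T)]\le F(t^*)$.

For the converse, we first show that $\Delta_c(s)$ is nonincreasing in $c$ over the range where $\tau(c)<t^*$. In that range,
$$\Delta_c(0)=\frac1{G(t^*)}-\frac1{1-m(c)},\qquad \Delta_c(s)=\frac1{G(t^*)}-\frac{v_c(s)}{G(s)}\quad(s>0), \tag{9}$$
where $v_c$ is the distribution function of the density proportional to $(g-c)_+$. The first expression decreases in $c$. For $c'>c$, the ratio $(g-c')_+/(g-c)_+$ is nonincreasing on $(0,\tau(c))$. Hence $v_{c'}\ge v_c$, which handles the second expression.

Now suppose that (8) fails at $s$. Choose $b>\Delta_{c^*}(s)$ with $F(s)-F(t^*)>\kappa(t^*)b$. For small $\varepsilon>0$, define $t_\varepsilon=t^*+O(\varepsilon)$ by
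$$(1-\varepsilon)\Big(\frac1{G(t^*)}-\frac1{G(t_\varepsilon)}\Big)+\varepsilon b=0 .$$
Let $T_\varepsilon$ equal $s$ with probability $\varepsilon$, and $t_\varepsilon$ otherwise. Since $dF=\kappa\,d(-1/G)$,
$$\mathbb E[F(T_\varepsilon)]-F(t^*)=\varepsilon\big(F(s)-F(t^*)-\kappa(t^*)b\big)+o(\varepsilon),$$
which is positive for small $\varepsilon$.

It remains to check feasibility. By continuity, there is $c_0<c^*$ with $\tau(c_0)<t^*$ and $\Delta_{c_0}(s)\le b$. Take $\varepsilon$ so small that $\tau(c_0)<t_\varepsilon$. For $c\ge c_0$, monotonicity and (7) give $\mathbb E[\Delta_c(T_\varepsilon)]\le0$. This means $\mathbb E[A(T_\varepsilon,c)]\le A(t^*,c)\le\alpha$.

For the remaining $c$, the minimality of $c^*$ gives $\max_{c\le c_0}A(t^*,c)<\alpha$. Since $A$ is uniformly continuous, these constraints also hold for small $\varepsilon$. ∎

A lottery can gain power by occasionally accepting a very large FDP. The next result shows that under dependence it need not do so. Call a sequence of procedures *safe* if, in the two-groups model, its FDP is at most $\alpha$ with probability tending to one.

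**Corollary 1.** If $\kappa'(t^*)>0$, then some safe sequence of valid procedures has limiting power greater than $\beta_{\det}$. In particular, this holds for $F(t)=t^a$ with $1/3\le a<1$, for every $\pi_0$ and every $\alpha<\pi_0$.

*Proof.* For $s$ slightly above $t^*$, (7) gives
$$F(s)-F(t^*)=\int_{t^*}^s\kappa\,d(-1/G)>\kappa(t^*)\Delta_{c^*}(s).$$
By Proposition 1, both thresholds in Theorem 2 can be taken below $t_{\rm or}$. Lowering them slightly keeps $\mathbb E[F(T)]>\beta_{\det}$ and, by Lemma 1(i), makes $\max_c\mathbb E[A(T,c)]<\alpha$. Now apply Proposition 2. The sequence is safe because the FDP of $R(t)$ tends to $\pi_0t/G(t)$, which is less than $\alpha$ for $t<t_{\rm or}$.

For differentiable $f$ we have
$$\frac{\kappa'}\kappa=\frac{2g}G+\frac{\pi_0}g\cdot\frac{f'}f. \tag{10}$$
If $F(t)=t^a$, then $tg/G\ge a$, $\pi_0/g<1$ and $tf'/f=a-1$. So $t\kappa'/\kappa>3a-1\ge0$. ∎

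**Remark 3.** This gain exists only because validity is required under dependence. By (4) with $c=\pi_0$, no safe sequence of any kind has limiting power above $F(t_{\rm or})$. If the FDR only has to be controlled within the model, fixed thresholds already approach that power, and safe randomization gains nothing.

We now specialize to one-sided tests of $N(0,1)$ against $N(\mu,1)$, $\mu>0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 2.** In the Gaussian model:

(i) Some safe sequence of valid procedures has limiting power greater than $\beta_{\det}$ whenever
$$\mu<8(1-\alpha)\,\frac{\varphi(\Phi^{-1}(\beta_{\det}))}{\beta_{\det}} .$$

(ii) For fixed $\mu$ and $\pi_0$, the best limiting power of safe valid procedures, divided by $\beta_{\det}$, tends to infinity as $\alpha\to0$.

(iii) For fixed $\alpha$ and $\pi_0$, we have $\beta_{\rm rand}=\beta_{\det}$ for all sufficiently large $\mu$.

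The proof is in Appendix A.2. At $\alpha=0.05$, the condition in (i) holds if $\mu\le3$ and $\beta_{\det}\le3/4$. It also holds if $\mu\le6$ and $\beta_{\det}\le1/2$. The equality in (iii) is exact, and both sides are less than one.

## 6 Averaging e-values is never optimal

The functions $k_j$ in Section 4 change shape with the size of the null set. Most existing procedures instead compute one e-value for each hypothesis and reuse it for every null set. Call a procedure *mean-certified* if there are functions $h_i\ge0$ with $\int_0^1h_i\le1$ such that, for every $p\in[0,1]^K$ and every nonempty $N$,
$$\mathbb E\big[\mathrm{FDP}_N(\mathcal D(p,U))\big]\le\frac\alpha{|N|}\sum_{i\in N}h_i(p_i). \tag{11}$$
The $h_i$ may depend on $K$, on $\alpha$ and on the model.

With e-values $h_i(P_i)$, this class contains e-BH, Ue-BH and closed e-BH, and hence BY and U-BY. It also contains the RC-eBH procedure of Bai and Ramdas (2026), which maximizes the expected number of discoveries subject to (11).

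**Theorem 3.** For every sequence of mean-certified procedures, the limit superior of the power is strictly less than $\beta_{\rm rand}$. If the procedures are deterministic, it is strictly less than $\beta_{\det}$.

The proof is in Appendix A.3, and the idea is as follows. An optimal procedure must exhaust constraint (3) for some $c$. Under (11), this forces the $h_i$ to put almost all their mass below $\tau(c)$. But Lemma 1(iii) says that the procedure must also reject p-values above $\tau(c)$, and this requires mass there.

## 7 Conclusion

In the two-groups model, the cost of arbitrary dependence is described completely by a one-parameter family of decoy null sets. A deterministic procedure must satisfy the resulting constraints almost surely in the limit, while a randomized one must satisfy them only on average. Theorem 2 decides exactly when this difference matters. The checked threshold procedures approach both optima and, by Theorem 3, improve on every mean-certified procedure.

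Our power results are asymptotic, and the optimal procedures are tuned to a known model with an unbounded likelihood ratio. We have not determined which powers a single procedure can attain over a whole family of models. We also do not have a closed form for the optimal law of $T$ when (8) fails.

## References

Bai, T. and Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* 10, 2837–2871.

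Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1–21.

Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Stat. Soc. B* 64, 499–517.

Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138, 3176–3188.

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. B* 83, 133–155.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Sun, L. and Wang, R. (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

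Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102, 901–912.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84, 822–852.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

## A Omitted proofs

### A.1 Proof of Lemma 1

(i) Since $\rho(t,c)\le\min\{ct/G(t),1\}$, we have
$$A(t,c)\le\min\{m(c)\,t/G(t),\ 1/c\}.$$
Here $m(c)\le c\wedge1$ and $t/G(t)\le1$. Also $t/G(t)\to0$ as $t\to0$, because $g(0+)=\infty$. These bounds give continuity at $t=0$ and at $c\in\{0,\infty\}$, and continuity elsewhere is clear. By compactness, $\bar A$ is continuous.

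Next, $\rho(t,c)$ is the average of $w_c$ over $[0,t]$ with respect to $G$. The function $w_c$ is nondecreasing, and strictly increasing on $(0,\tau(c))$. So $\rho(\cdot,c)$ is strictly increasing. For $t>0$ the maximum defining $\bar A(t)$ is positive and is attained at some $c\in(0,\infty)$. Hence $\bar A$ is strictly increasing too.

(ii) We have $G(t)(1-\rho(t,c))=\int_0^t(g-c)_+$. Compare this with (2).

(iii) The maximum is positive, so $0<c<\infty$. The derivative of $\int_0^t(g\wedge c)$ in $c$ is $t\wedge\tau(c)$. Therefore, for $t>0$,
$$\partial_cA(t,c)=\frac{\tau(c)\rho(t,c)}c+\frac{m(c)}c\Big(\frac{t\wedge\tau(c)}{G(t)}-\frac{\rho(t,c)}c\Big).$$
This is bounded uniformly in $t$ and locally uniformly in $c$, so we may differentiate under the expectation. For $0<t\le\tau(c)$ we have $\rho(t,c)=ct/G(t)$, and the derivative equals $\tau(c)\,t/G(t)>0$. If $T\le\tau(c)$ almost surely, then $\mathbb E[A(T,\cdot)]$ has a positive derivative at its maximizer, which is impossible. ∎

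### A.2 Proof of Corollary 2

Write $t=1-\Phi(z)$, and let $z^*$ and $z_{\rm or}$ correspond to $t^*$ and $t_{\rm or}$. Then
$$F(t)=\Phi(\mu-z),\qquad f(t)=e^{\mu z-\mu^2/2},\qquad f'(t)/f(t)=-\mu/\varphi(z).$$
Equation (10) becomes
$$\varphi(z)\,\frac{\kappa'(t)}{\kappa(t)}=\frac{2g(t)\varphi(z)}{G(t)}-\frac{\mu\pi_0}{g(t)}. \tag{12}$$

(i) Put $u=\pi_0\varphi(z^*)/G(t^*)$ and $v=\pi_1\varphi(z^*-\mu)/G(t^*)$. At $t^*$, the right side of (12) is
$$\frac{2(u+v)^2-\mu u}{u+v}\ge\frac{u(8v-\mu)}{u+v}.$$
Proposition 1 gives $\pi_1\beta_{\det}/G(t^*)=1-\pi_0t^*/G(t^*)>1-\alpha$. Hence $v>(1-\alpha)\varphi(\Phi^{-1}(\beta_{\det}))/\beta_{\det}$. Under the stated condition, $8v>\mu$, and Corollary 1 applies.

(ii) Fix $t<t_{\rm or}$. Let $T=t$ with probability $\pi_0$, and $T=0$ otherwise. By Lemma 1(i), $\max_c\mathbb E[A(T,c)]\le\pi_0t/G(t)<\alpha$. Proposition 2 thus gives safe valid procedures with limiting power arbitrarily close to $\pi_0F(t_{\rm or})$.

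As $\alpha\to0$, we have $t_{\rm or}\to0$ and hence $\beta_{\det}\to0$. Proposition 1 then gives $G(t^*)/t^*\sim1/\alpha$, while $G(t_{\rm or})/t_{\rm or}=\pi_0/\alpha$. As $z\to\infty$, $G(t)/t\sim\pi_1e^{\mu z-\mu^2/2}$. It follows that $z^*-z_{\rm or}\to\mu^{-1}\log(1/\pi_0)>0$. Since $z_{\rm or}\to\infty$,
$$\frac{F(t_{\rm or})}{F(t^*)}=\frac{\Phi(\mu-z_{\rm or})}{\Phi(\mu-z^*)}\to\infty .$$

(iii) Put $t_1=\alpha\pi_1/4$. For large $\mu$ we have $G(t_1)\ge\pi_1/2$, so $t_1/G(t_1)<\alpha$. Also $\pi_0t_{\rm or}=\alpha G(t_{\rm or})\le\alpha(\pi_0t_{\rm or}+\pi_1)$. With Proposition 1, these give
$$t_1<t^*<t_{\rm or}\le\frac{\alpha\pi_1}{\pi_0(1-\alpha)}<1 .$$
Thus $z^*$ stays bounded as $\mu\to\infty$, and $s_1:=1-\Phi(z^*+1)$ stays bounded away from zero. We verify (8) separately for $s\ge s_1$ and $s<s_1$.

On $[s_1,1)$ we have $G\ge s_1$ and, for large $\mu$, $g\le1$. So (12) is at most $2/s_1-\mu\pi_0$, which is negative for large $\mu$. Hence $\kappa$ decreases on $[s_1,1]$. For $s\ge s_1$ this gives
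$$F(s)-F(t^*)=\int_{t^*}^s\kappa\,d(-1/G)\le\kappa(t^*)\Big(\frac1{G(t^*)}-\frac1{G(s)}\Big)\le\kappa(t^*)\Delta_{c^*}(s),$$
where the last step uses (9) and $v_{c^*}\le1$.

For $s<s_1$,
$$F(t^*)-F(s)\ge\int_{z^*+1/2}^{z^*+1}e^{\mu z-\mu^2/2}\varphi(z)\,dz\ge Ce^{\mu/2}f(t^*),$$
with $C>0$ independent of $\mu$. On the other hand, $c^*<1/\alpha$, so $1-m(c^*)\ge G(t_1)-t_1/\alpha\ge\pi_1/4$. Since $\kappa\le f/\pi_0$ and $0\le\rho\le1$,
$$-\kappa(t^*)\Delta_{c^*}(s)\le\frac{4f(t^*)}{\pi_0\pi_1}.$$
So (8) holds for $s<s_1$ as well once $\mu$ is large, and Theorem 2 applies. ∎

### A.3 Proof of Theorem 3

Condition (11) implies validity for exactly uniform nulls, so Lemma 4 applies. Pass to a subsequence along which the power tends to its limit superior and $T_K$ converges in law to a feasible $T$. If $T=0$ almost surely, the power tends to zero and we are done. Otherwise, we claim that
$$\max_c\mathbb E[A(T,c)]<\alpha. \tag{13}$$

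Suppose instead that $\mathbb E[A(T,c)]=\alpha$ for some $c$. Then $c$ is a maximizer. By Lemma 1(iii), there is $s\in(\tau(c),1)$ with $\mathbb P(T>s)>0$. Note that $g(s)<c$. Write $\bar h_K:=K^{-1}\sum_ih_i$.

First apply (11) to the set $M:=\{i:P_i>s\}$. This set depends on the data, which is allowed because (11) holds for every $p$ and $N$. We have $\mathrm{FDP}_M(\mathcal D_K)\ge(G(T_K)-\hat G(s))_+$. Also $|M|\ge K(1-G(s))/2$ with probability tending to one. Therefore
$$0<\mathbb E\big[(G(T)-G(s))_+\big]\le\frac{2\alpha\,g(s)}{1-G(s)}\,\liminf\int_s^1\bar h_K .$$
So $\delta:=\liminf\int_s^1\bar h_K$ is positive.

Next apply (11) to the decoy set $N_c$. We have
$$\frac1K\,\mathbb E\Big[\sum_{i\in N_c}h_i(P_i)\Big]=\int_0^1\bar h_K\,(g\wedge c)\le c-(c-g(s))\int_s^1\bar h_K .$$
For each $\eta\in(0,m(c))$, we have $|N_c|\ge K(m(c)-\eta)$ with probability tending to one, and the FDP is at most one on the complementary event. Letting $\eta\to0$ and using Lemma 4(ii) gives
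$$\mathbb E[\rho(T,c)]\le\frac{\alpha\big(c-(c-g(s))\delta\big)}{m(c)}<\frac{\alpha c}{m(c)} .$$
This contradicts $\mathbb E[A(T,c)]=\alpha$, and proves (13).

If the procedures are deterministic, then $T\le t^*$ by Lemma 4(iii), and (13) rules out $T=t^*$ almost surely. So $\mathbb E[F(T)]<\beta_{\det}$.

In general, $\mathbb E[F(T)]<1$, because the constant $1$ is not feasible. Reset $T$ to $1$ on an independent event of small probability. By (13), the new threshold is still feasible, and it has a strictly larger value of $\mathbb E[F(T)]$. So the original threshold satisfies $\mathbb E[F(T)]<\beta_{\rm rand}$. In both cases, Lemma 4(i) completes the proof. ∎
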